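# Stochastic Log-Loss Minimization: Nearly Optimal Risk at Linear Cost per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the weights of a mixture and choosing a log-optimal portfolio both amount to minimizing an expected logarithmic loss over the simplex in $\mathbb R^d$. This loss is neither Lipschitz nor smooth, and known streaming methods pay for that in one of two ways. Those that spend $O(d)$ time per sample guarantee only $\tilde O(\sqrt{d/n})$ excess risk, while those with a $1/n$ rate maintain a Hessian or store the data. We give a one-pass algorithm with $O(d)$ memory and $O(d)$ time per sample. After a burn-in of $\tilde O(d)$ samples, its excess risk is $O(d\log(d/\delta)/n)$ with probability $1-\delta$. The bound holds for every data distribution and is optimal up to the logarithm. On density matrices, the same algorithm attains $\tilde O(d^2/n)$ with $O(d^2)$ memory and amortized time. The method is variance-reduced exponentiated gradient in coordinates rescaled by the previous estimate. The Hessian appears only in the analysis.

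## 1 Introduction

Given i.i.d. nonnegative vectors $X_1,X_2,\ldots\in\mathbb R^d$, we seek a probability vector $\rho$ that minimizes $\mathbb E[-\log\langle X,\rho\rangle]$. If $X$ lists the likelihoods of one observation under $d$ fixed densities, this is maximum likelihood estimation of mixture weights. If $X$ lists asset returns, it is log-optimal investment (Cover, 1991). With positive semidefinite matrices in place of vectors, it is maximum likelihood quantum state tomography.

The classical one-pass method is predictive recursion (Smith and Makov, 1978; Newton et al., 1998), known in online learning as Soft-Bayes (Orseau et al., 2017). An update costs no more than reading the sample. However, its distribution-free guarantee is $\tilde O(\sqrt{d/n})$, whereas the statistical limit is of order $d/n$. The gap between this recursion and likelihood-based methods is a recurring concern in mixture estimation (Martin, 2018; Favaro and Fortini, 2026).

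Faster rates follow by online-to-batch conversion from portfolio algorithms, whose running time was posed as an open problem by van Erven et al. (2020). As Table 1 shows, that line of work has removed the dependence of the cost on $n$, but it relies on second-order information. To our knowledge, it has remained open whether any algorithm with linear time per sample and linear memory attains a distribution-free $1/n$ rate.

**Table 1.** Distribution-free guarantees on the simplex, at constant confidence and for $n\gtrsim d\log^2d$.

| Method | Excess risk | Time per sample | Memory |
|---|---|---|---|
| Soft-Bayes (Orseau et al., 2017) | $\tilde O(\sqrt{d/n})$ | $O(d)$ | $O(d)$ |
| LB-SDA (Tsai et al., 2024) | $\tilde O(\sqrt{d/n})$ | $\tilde O(d)$ | $O(d)$ |
| BISONS (Zimmert et al., 2022) | $\tilde O(d^2/n)$ | $\mathrm{poly}(d)$ | $O(d^2)$ |
| VB-FTRL (Jézéquel et al., 2022) | $O(d\log n/n)$ | $\tilde O(d^2n)$ | $O(dn)$ |
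| arXiv:2612.38058 (2026) | $O(d\log n/n)$ | $\mathrm{poly}(d)$ | independent of $n$ |
| **Anchored EG (Theorem 1)** | $O(d\log d/n)$ | $O(d)$ | $O(d)$ |

**Our Results.** We answer the question affirmatively, with nearly optimal dependence on $d$. No gradient bound, condition number or correctly specified model is needed. The time to reach excess risk $\varepsilon$ drops from the $\tilde O(d^2/\varepsilon^2)$ of Tsai et al. (2024) to $\tilde O(d^2/\varepsilon)$. One proof covers both probability vectors and density matrices.

**Technical Contribution.** First, we run exponentiated gradient (EG) on the ratio between the iterate and the previous estimate. In this geometry, the excess risk controls the variance of the gradient estimate even though the loss is not smooth. Second, we show that the sampling error is small in *every coordinate* once it is multiplied by the inverse of the regularized Hessian. This gives a bound that is uniform over comparators and avoids the extra factor $d$ of a covering argument.

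## 2 Preliminary

Let $d\ge2$. The space $\mathbb H$ consists either of real diagonal $d\times d$ matrices, identified with $\mathbb R^d$ (the *vector case*), or of complex Hermitian matrices (the *matrix case*). Put $p=\dim\mathbb H\in\{d,d^2\}$ and $q=p/d$.

We write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Scalar functions act on eigenvalues, and $\lesssim$ hides absolute constants. For $r>0$, let
$$\psi(r)=r-1-\log r,\qquad \chi(r)=\frac{(r-1)^2}{r}=\psi(r)+\psi(1/r).$$

### 2.1 Problem Formulation and Soft-Bayes

**Assumption 1 (i.i.d. data).** The samples are independent copies of a random $X\in\mathbb H$ with $X\succeq0$ and $X\neq0$.

Rescaling a sample changes neither differences of losses nor our algorithm, so we take $\operatorname{tr}X=1$. For $\rho\succeq0$ with $\operatorname{tr}\rho=1$, define
$$L(\rho)=-\mathbb E\log\langle X,\rho\rangle,\qquad \mathcal E(\rho)=L(\rho)-\inf L .$$
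Since $L\ge0$, we have $\mathcal E(I/d)\le\log d$.

In the vector case, Soft-Bayes multiplies $\rho_j$ by $1-w+wX_j/\langle X,\rho\rangle$. Its averaged iterate has expected excess risk $O(\log d/(wn)+wd)$. The second term forces a small step $w$, which produces the square-root rate.

### 2.2 The Barrier Path

We drop the trace constraint and add a logarithmic barrier, as in interior-point methods (Nesterov and Nemirovskii, 1994). For $\theta\succ0$ and $\mu\ge0$, let
$$F_\mu(\theta)=\operatorname{tr}\theta-\mathbb E\log\langle X,\theta\rangle-\mu\log\det\theta,\qquad \Delta_\mu=F_\mu-\inf F_\mu .$$
For $\mu>0$, the bound $F_\mu(\theta)\ge\frac12\operatorname{tr}\theta-\mu\log\det\theta$ shows that $F_\mu$ has a minimizer $\theta^*_\mu\succ0$. Since $F_0(s\rho)=1+\psi(s)+L(\rho)$, we also have
$$\Delta_0(\theta)=\psi(\operatorname{tr}\theta)+\mathcal E(\theta/\operatorname{tr}\theta).\tag{1}$$

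The Bregman divergence of $F_\mu$ is
$$D_\mu(u,\theta)=\mathbb E\,\psi\Big(\frac{\langle X,u\rangle}{\langle X,\theta\rangle}\Big)+\mu\operatorname{tr}\psi(\theta^{-1/2}u\theta^{-1/2}).$$
The *gap* $\Gamma_\mu(\theta;u)=\langle\nabla F_\mu(\theta),\theta-u\rangle$ has two useful forms:
$$\Gamma_\mu(\theta;u)=\Delta_\mu(\theta)-\Delta_\mu(u)+D_\mu(u,\theta),\tag{2}$$
$$\Gamma_\mu(\theta;u)=\operatorname{tr}\theta-\operatorname{tr}u-1-\mu d+\mathbb E\frac{\langle X,u\rangle}{\langle X,\theta\rangle}+\mu\operatorname{tr}(u\theta^{-1}).\tag{3}$$
By (3), the gap is affine in $u$ and convex in $\theta$.

## 3 Proposed Method

### 3.1 Variance Reduction and the Geometric Challenge

We use the epoch structure of streaming SVRG (Frostig et al., 2015; see also Johnson and Zhang, 2013). Each epoch estimates the gradient at an *anchor* $\tilde\theta$ from one batch. It then uses fresh samples to estimate how the gradient changes between the anchor and the iterate $\theta$, through
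$$\frac{X}{\langle X,\tilde\theta\rangle}-\frac{X}{\langle X,\theta\rangle}.$$

The usual mirror maps do not control this difference well enough. Let $r=\langle X,\theta\rangle/\langle X,\tilde\theta\rangle$. Under the entropy, its squared local norm can be as large as $(r-1)^2/\langle X,\theta\rangle$, and the denominator can be tiny. Under the log barrier it can be $(r-1)^2$, whereas the risk controls only $\psi(r)$, which grows linearly.

We use the metric $1/(\theta_j\tilde\theta_j)$, the geometric mean of the barrier metrics at the two points. It yields the bound $\chi(r)$, which has the required growth.

### 3.2 Anchored Exponentiated Gradient

**Online Estimator.** The metric above is the entropic metric for the ratio $y=\tilde\theta^{-1/2}\theta\tilde\theta^{-1/2}$. We keep this ratio in
$$\mathcal Y=\{y\in\mathbb H:\ I/20\preceq y\preceq20d\,I\}.$$
The map $\operatorname{clip}$ moves each eigenvalue to the nearest point of $[1/20,20d]$. We fix the constants $c_0=10^{-5}$ and $C_0=10^{12}$, which are not optimized.

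> **Algorithm 1 (Anchored EG).** Input: confidence levels $\delta_1,\delta_2,\ldots\in(0,1)$. Set $\theta_0=4I$. For epochs $k=1,2,\ldots$:
>
> 1. Set $\mu=\mu_k=2^{3-k}$, $\kappa=1+\mu d$, $\eta=c_0/\kappa$, $T=\lceil C_0\kappa\mu^{-1}\log(20d/\delta_k)\rceil$ and $S=\theta_{k-1}^{1/2}$.
> 2. Read $qT$ samples, and let $m$ be the average of $X/\langle X,\theta_{k-1}\rangle$ over them.
> 3. Set $y_1=I$. For $t=1,\ldots,T$, read $q$ new samples and, summing over them, compute
> $$g_t=S\Big(I-m+\frac1q\sum\Big[\frac X{\langle X,\theta_{k-1}\rangle}-\frac X{\langle X,Sy_tS\rangle}\Big]\Big)S-\mu y_t^{-1},$$
> $$y_{t+1}=\operatorname{clip}\big(\exp(\log y_t-\eta g_t)\big).$$
> 4. Set $\bar y=\frac1T\sum_{t=1}^Ty_t$ and $\theta_k=S\bar yS$. Output $\rho_k=\theta_k/\operatorname{tr}\theta_k$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Run $K=\lceil\log_2(24d/\varepsilon)\rceil$ epochs with $\delta_k=2^{k-K-1}\delta$. Under Assumption 1, $\mathcal E(\rho_K)\le\varepsilon$ with probability at least $1-\delta$. The algorithm reads*
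$$n\lesssim p\Big(\frac1\varepsilon+\log d\Big)\log\frac d\delta$$
*samples, each once. It stores $O(p)$ numbers and uses $O(p)$ operations per sample, amortized in the matrix case.*

Thus a budget of $n\ge Cp\log d\,\log(d/\delta)$ samples, for an absolute constant $C$, gives excess risk $O(p\log(d/\delta)/n)$.

**Remark 1 (Optimality).** The problem contains regular parametric models of dimension $p-1$ with $\mathcal E$ equal to the Kullback–Leibler loss. Examples are the multinomial model and tomography with an informationally complete measurement. The local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8) therefore excludes a rate better than $p/n$ for large $n$. The memory and the time per sample are proportional to the size of one sample.

**Sequential Prediction and Regret Bound.** The algorithm can also run without a target accuracy. Before each sample of epoch $k$, predict $I/d$ if $\mu_kd>1$ and $\rho_{k-1}$ otherwise. Let $\hat\rho_i$ denote the $i$-th prediction.

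**Theorem 2.** *Let $\delta\in(0,1)$ and $\delta_k=\delta/(2k^2)$. Under Assumption 1, with probability at least $1-\delta$, for all $n\ge1$,*
$$\sum_{i=1}^n\mathcal E(\hat\rho_i)\lesssim p\,(\log n+\log^2d)\log\frac{d\log(3n)}\delta .$$

In particular, i.i.d. markets admit $\tilde O(d)$ pseudo-regret at $O(d)$ cost per round.

**Comparison with First-Order Methods.** Earlier fast rates for mixture weights depend on the instance. Martin (2012) obtains a nearly parametric asymptotic rate for a fixed finite mixture. Ahmadypour et al. (2026) obtain a $1/n$ rate whose constant involves a gradient bound and a strong convexity parameter. Rates of order $1/n$ at linear cost and without strong convexity are known for least squares (Bach and Moulines, 2013; Flammarion and Bach, 2017), where the Hessian is constant.

**Comparison in the Matrix Case.** Zimmert et al. (2022) attain $\tilde O(d^3/n)$ with a Hessian of $d^4$ entries. Tseng et al. (2025) attain $\tilde O(d^2/n)$ using all past data. Our total time is $\tilde O(d^4/\varepsilon)$, which improves on the $\tilde O(d^3/\varepsilon^2)$ of Tsai et al. (2024) when $\varepsilon\ll1/d$.

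### 3.3 More Discussions and Limitations

**Continuous Mixtures.** Suppose the data have density $f(x)=\int\phi(x-u)P(du)$, where $\phi$ is the standard normal density and $P$ is supported on $[-1,1]$. Unbiased rounding of $u$ to an equispaced grid of $d$ points gives a mixture $f_d$ with
$$|f(x)-f_d(x)|\lesssim d^{-2}\sup_{|u|\le1}|\phi''(x-u)|.$$
Since $f_d(x)\ge\phi(|x|+1)$, it follows that $\mathrm{KL}(f\|f_d)\le\int(f-f_d)^2/f_d\lesssim d^{-4}$.

Theorem 1 with $d\asymp(n/\log n)^{1/5}$ then gives Kullback–Leibler error $O((\log n/n)^{4/5})$ at constant confidence. This improves on the bound of about $n^{-1/3}$ for predictive recursion (Martin and Tokdar, 2009). It does not reach the nearly parametric minimax rate of this class.

**Limitations.** The proof uses independence throughout and gives no guarantee for adversarial sequences. The constants are far too large for practical use. Costs are counted in exact real arithmetic. We do not know whether the factor $\log d$ can be removed at linear cost.

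## 4 Analysis

This section states the main lemmas behind Theorem 1. Their proofs are in Appendix A.

### 4.1 A Recipe for Following the Path

A small function value does not make a good anchor. Underestimating a coordinate is penalized only logarithmically, but the next epoch pays for the ratio itself. We therefore propagate a stronger property.

Call $\theta\succ0$ **$\mu$-centered** if $\Gamma_\mu(\theta;u)\le\mu d/2$ whenever $\Delta_\mu(u)\le\mu d$. Call it **$\mu$-warm** if

- (W1) $D_\mu(u,\theta)\le4(\Delta_\mu(u)+\mu d)$ for all $u\succ0$;
- (W2) $\Delta_\mu(\theta)\le4\mu d$;
- (W3) $\operatorname{tr}\theta\le12(1+\mu d)$.

**Lemma 1.** *(i) A $\mu$-centered point satisfies $\Delta_0(\theta)\le3\mu d$. (ii) A $2\mu$-centered point is $\mu$-warm. (iii) The point $4I$ is $4$-warm.*

**Lemma 2.** *Condition on the first $k-1$ epochs. If $\theta_{k-1}$ is $\mu_k$-warm, then $\theta_k$ is $\mu_k$-centered with probability at least $1-\delta_k$.*

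### 4.2 Analysis of One Epoch

Fix an epoch whose anchor $\tilde\theta=S^2$ is $\mu$-warm, and recall that $\mu\le4$. Define
$$a=\frac{SXS}{\langle X,\tilde\theta\rangle},\qquad G(y)=F_\mu(SyS),\qquad\Delta(y)=\Delta_\mu(SyS),\qquad |g|_y^2=\operatorname{tr}(yg^2).$$
Then $a\succeq0$, $\operatorname{tr}a=1$, and
$$\nabla G(y)=\tilde\theta-\mathbb E\frac a{\langle a,y\rangle}-\mu y^{-1}.$$
Write $\Gamma(y;v)=\langle\nabla G(y),y-v\rangle=\Gamma_\mu(SyS;SvS)$. In these coordinates, (W1) reads
$$D(y):=\mathbb E\,\psi(\langle a,y\rangle)+\mu\operatorname{tr}\psi(y)\le4(\Delta(y)+\mu d).\tag{4}$$

The next lemma takes the place of smoothness.

**Lemma 3.** *For $y\in\mathcal Y$ and $r=\langle a,y\rangle$,*
$$|(1-1/r)a|_y^2\le\chi(r)\qquad\text{and}\qquad|\nabla G(y)|_y^2\le360\kappa\,\Delta(y).$$

**Main Challenge.** Centering must hold for all nearly optimal comparators at once, including points chosen by the next epoch. For these points, $\langle a,y\rangle$ can be of order $d$. Even in the vector case, Bernstein's inequality over a net would give an error of order $d^2/T$.

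**Our Solution.** We write the sampling error as $\mathcal Hb$, where $\mathcal H$ is the population Hessian at the anchor, and we bound the operator norm of $b$. Because $\operatorname{tr}a=1$, this single bound controls $\langle a,b\rangle$ for every possible sample. The error can then be charged to $D(y)$ pointwise.

Set $\alpha=10^{-4}$, $N=qT$ and $\beta=\exp(-\alpha^2\mu T/3300)$.

**Lemma 4.** *Let $a_1,\ldots,a_N$ be copies of $a$, each independent of the past. Let $\varphi_i$ be real functions determined by the past, with $|\varphi_i|\le20$. Put*
$$Z=\frac1N\sum_{i=1}^N\Big(\varphi_i(a_i)a_i-\mathbb E_a[\varphi_i(a)a]\Big).$$
*With probability at least $1-6d\beta$, we have $\|Z\|^2\le\mu$ and*
$$|\langle Z,y-I\rangle|\le\alpha\,(D(y)+\mu d)\quad\text{for all }y\succ0 .$$

**More Technical Comparisons.** Variance reduction was applied to stochastic EM by Chen et al. (2018), with a local linear convergence rate. Dragomir et al. (2021) applied it to Bregman methods under an additional regularity condition. In the vector case, our mirror map is a weighted entropy of the kind used by Bubeck et al. (2017), with weights taken from the anchor. The matrix update is that of Tsuda et al. (2005). Large ratios between comparator and iterate are also the obstacle in Luo et al. (2018) and Zimmert et al. (2022). Our argument needs only the *sum* of these ratios to be $O(d)$, which (4) provides.

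## 5 Conclusion

For i.i.d. data, the logarithmic loss can be minimized at a nearly optimal statistical rate in one pass, with memory and time per sample proportional to the size of a sample. Natural next questions are whether the method extends to dependent data, and whether $d$ can be replaced by an effective dimension for continuous mixtures.

## References

- Ahmadypour, Javidi, Koushanfar (2026). Estimating mixture distributions via stochastic mirror descent. arXiv:2605.24929.
- arXiv:2612.38058 (2026). Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$.
- Bach, Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS.
- Bubeck, Devanur, Huang, Niazadeh (2017). Online auctions and multi-scale online learning. EC.
- Chen, Zhu, Teh, Zhang (2018). Stochastic expectation maximization with variance reduction. NeurIPS.
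- Cover (1991). Universal portfolios. *Mathematical Finance*.
- Dragomir, Even, Hendrikx (2021). Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. ICML.
- van Erven, van der Hoeven, Kotłowski, Koolen (2020). Open problem: fast and optimal online portfolio selection. COLT.
- Favaro, Fortini (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.
- Flammarion, Bach (2017). Stochastic composite least-squares regression with convergence rate $O(1/n)$. COLT.
- Frostig, Ge, Kakade, Sidford (2015). Competing with the empirical risk minimizer in a single pass. COLT.
- Jézéquel, Ostrovskii, Gaillard (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.
- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS.
- Luo, Wei, Zheng (2018). Efficient online portfolio with logarithmic regret. NeurIPS.
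- Martin (2012). Convergence rate for predictive recursion estimation of finite mixtures. *Statistics & Probability Letters*.
- Martin (2018). On nonparametric estimation of a mixing density via the predictive recursion algorithm. arXiv:1812.02149.
- Martin, Tokdar (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electronic Journal of Statistics*.
- Nesterov, Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Newton, Quintana, Zhang (1998). Nonparametric Bayes methods using predictive updating. In *Practical Nonparametric and Semiparametric Bayesian Statistics*.
- Orseau, Lattimore, Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. ALT.
- Smith, Makov (1978). A quasi-Bayes sequential procedure for mixtures. *JRSS B*.
- Tropp (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*.
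- Tsai, Cheng, Li (2024). Fast minimization of expected logarithmic loss via stochastic dual averaging. AISTATS.
- Tseng, Chen, Xiao, Li (2025). Online learning of quantum states with logarithmic loss via VB-FTRL. ALT.
- Tsuda, Rätsch, Warmuth (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*.
- van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zimmert, Agarwal, Kale (2022). Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. COLT.

## Appendix A. Proof of Theorem 1

### A.1 Main Proof

**Proof of Theorem 1.** Apply Lemma 1(iii), and then alternate Lemma 2 with Lemma 1(ii). With probability at least $1-\sum_k\delta_k\ge1-\delta$, every $\theta_k$ is $\mu_k$-centered. Lemma 1(i) and (1) then give
$$\mathcal E(\rho_k)\le3\mu_kd\quad\text{for every epoch }k.\tag{5}$$
For $k=K$, the right side is at most $\varepsilon$.

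Let $\Lambda=\log(d/\delta)$. Epoch $k$ reads $2qT\lesssim q(2^k+d)(\Lambda+K-k)$ samples, so
$$n\lesssim q\,2^K\Lambda+p\,K(\Lambda+K).$$
We have $2^K\lesssim d/\varepsilon$ and $K\lesssim\log d+\log(1/\varepsilon)$. Since $\log^2(1/\varepsilon)\lesssim1/\varepsilon$, both terms are $O(p\Lambda(1/\varepsilon+\log d))$. The costs are verified in Appendix A.3. ∎

**Proof of Lemma 2.** Let $a_{t,1},\ldots,a_{t,q}$ be the rescaled samples of step $t$, and put $\varphi_t(a)=1-1/\langle a,y_t\rangle$. Since $y_t\in\mathcal Y$, we have $|\varphi_t|\le19$. Define
$$\xi=SmS-\mathbb Ea,\qquad \zeta_t=\frac1q\sum_i\varphi_t(a_{t,i})a_{t,i}-\mathbb E_a[\varphi_t(a)a],\qquad\bar\zeta=\frac1T\sum_t\zeta_t .$$
Then
$$g_t=\nabla G(y_t)-\xi+\zeta_t.\tag{6}$$
We also need the averages
$$A=\mu d+\frac1T\sum_t\Delta(y_t),\qquad\bar\chi=\frac1T\sum_t\mathbb E_a\chi(\langle a,y_t\rangle),\qquad\hat\chi=\frac1N\sum_{t,i}\chi(\langle a_{t,i},y_t\rangle).$$
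By (4), convexity of $D$, and Lemma 7(b),
$$D(\bar y)\le4A,\qquad\bar\chi\le160A.\tag{7}$$

Apply Lemma 4 to $\xi$ (with $\varphi\equiv1$) and to $\bar\zeta$. Apply Lemma 6 to $\hat\chi$, whose terms lie in $[0,20d]$ by Lemma 7(b). The total failure probability is at most $(12d+2)\beta\le\delta_k$, because $\alpha^2\mu T/3300\ge\log(20d/\delta_k)$. We work on the event that all three conclusions hold. In particular,
$$|\hat\chi-\bar\chi|\le161\alpha A,\qquad\hat\chi\le161A.\tag{8}$$

*Comparators.* Take any $u\succ0$ with $\Delta(u)\le\mu d$, and set $v=(19u+I)/20$. By (4), $D(u)\le8\mu d$. Hence $\operatorname{tr}\psi(u)\le8d$, and Lemma 7(a) gives $\operatorname{tr}u\le18d$. Since $D$ is convex and $D(I)=0$,
$$v\in\mathcal Y,\qquad\operatorname{tr}v\le18d,\qquad D(v)\le8\mu d.$$
Note that $\langle\varphi_t(a)a,y_t-I\rangle=\chi(\langle a,y_t\rangle)$. Together with (6), this gives
$$\frac1T\sum_t\Gamma(y_t;v)=\underbrace{\frac1T\sum_t\langle g_t,y_t-v\rangle}_{\text{term (a)}}+\underbrace{\langle\xi,\bar y-I\rangle+\langle\bar\zeta-\xi,v-I\rangle+\bar\chi-\hat\chi}_{\text{term (b)}}.$$

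*Analysis of term (a).* By (W3), $\|g_t\|\le12\kappa+1+19+20\mu\le32\kappa$, so Lemma 5 applies. Its initial divergence satisfies
$$B(v,I)\le18d\log(20d)+d\le19d\log(20d).$$
Since $\|\xi\|^2\le\mu$, Lemma 7(a) and (4) give
$$|\xi|_{y_t}^2\le\mu\operatorname{tr}y_t\le2D(y_t)+2\mu d\le10(\Delta(y_t)+\mu d).$$
Split $\zeta_t$ into its empirical and expected parts, so that (6) has four summands. Lemma 3, Jensen's inequality, (7) and (8) yield
$$\frac1T\sum_t|g_t|^2_{y_t}\le4\,(360\kappa A+10A+\hat\chi+\bar\chi)\le2764\,\kappa A.$$
By the choice of $\eta$ and $T$, and because $\mu d\le A$,
$$\text{term (a)}\le\frac{19d\log(20d)}{\eta T}+2764\,c_0A\le0.03A.$$

*Analysis of term (b).* Lemma 4, (7) and (8) give
$$\text{term (b)}\le5\alpha A+18\alpha\mu d+161\alpha A\le0.02A.$$

*Combining the terms.* For every comparator $v$ as above, we have shown that
$$\frac1T\sum_t\Gamma(y_t;v)\le\frac A{10}.\tag{9}$$
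First let $u$ minimize $G$. Convexity and (W2) give $\Delta(v)\le\Delta(I)/20\le\mu d/5$. By (2), the left side of (9) is then at least $A-\frac65\mu d$. Therefore $A\le\frac43\mu d$.

Now let $u$ be any point with $\Delta(u)\le\mu d$. The gap is convex in its first argument, so (9) gives $\Gamma(\bar y;v)\le\mu d/4$. By (2) and (W2), $\Gamma(\bar y;I)\ge-4\mu d$. The gap is affine in its second argument, so
$$\Gamma(\bar y;u)=\frac{20\,\Gamma(\bar y;v)-\Gamma(\bar y;I)}{19}\le\frac9{19}\mu d.$$
Thus $\theta_k=S\bar yS$ is $\mu$-centered. ∎

### A.2 Useful Lemmas

**Proof of Lemma 1.** Optimality gives $\nabla F_0(\theta_\mu^*)=\mu(\theta_\mu^*)^{-1}$. By convexity, for every $u\succ0$,
$$F_0(\theta^*_\mu)-F_0(u)\le\mu\langle(\theta^*_\mu)^{-1},\theta^*_\mu-u\rangle\le\mu d.\tag{10}$$

(i) Taking $u=\theta_\mu^*$ in (2) shows that a $\mu$-centered point has $\Delta_\mu(\theta)\le\mu d/2$. Let $w=(\theta^*_\mu)^{-1/2}\theta(\theta^*_\mu)^{-1/2}$. Then $\mu\operatorname{tr}\psi(w)\le D_\mu(\theta,\theta_\mu^*)=\Delta_\mu(\theta)$. By Lemma 7(a),
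$$F_0(\theta)-F_0(\theta^*_\mu)=\Delta_\mu(\theta)+\mu\operatorname{tr}\log w\le2\Delta_\mu(\theta)+\mu d\le2\mu d.$$
Adding (10) proves the claim.

(ii) Let $\nu=2\mu$, and let $\theta$ be $\nu$-centered. Suppose $\Delta_\nu(u)>\nu d$, and put $s=\nu d/\Delta_\nu(u)$. The point $u'=(1-s)\theta_\nu^*+su$ satisfies $\Delta_\nu(u')\le\nu d$. By (2), $\Gamma_\nu(\theta;\theta^*_\nu)\ge0$, so
$$s\,\Gamma_\nu(\theta;u)\le\Gamma_\nu(\theta;u')\le\nu d/2.$$
Hence $\Gamma_\nu(\theta;u)\le\frac12\max\{\nu d,\Delta_\nu(u)\}$ for all $u\succ0$. By (2),
$$D_\mu(u,\theta)\le D_\nu(u,\theta)\le\tfrac32\Delta_\nu(u)+\mu d.$$
The identity $F_\nu=2F_\mu-F_0$ and (10) give
$$\Delta_\nu(u)=2\big(F_\mu(u)-F_\mu(\theta_\nu^*)\big)+F_0(\theta^*_\nu)-F_0(u)\le2\Delta_\mu(u)+2\mu d.$$
These two bounds prove (W1).

The same identity gives $\Delta_\mu\le(\Delta_\nu+\Delta_0)/2$. By part (i) and its proof, $\Delta_\nu(\theta)\le\mu d$ and $\Delta_0(\theta)\le6\mu d$, which proves (W2). Finally, (1) and Lemma 7(a) give $\operatorname{tr}\theta\le2+12\mu d$, which proves (W3).

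(iii) We have $\nabla F_4(4I)=-\mathbb EX/4$. By Lemma 7(a),
$$\Gamma_4(4I;u)\le\|u/4\|-1\le2\operatorname{tr}\psi(u/4)+1\le\tfrac12D_4(u,4I)+1.$$
Substituting into (2) gives $\Delta_4(4I)+\frac12D_4(u,4I)\le\Delta_4(u)+1$. This proves (W1), and the choice $u=\theta_4^*$ proves (W2). Condition (W3) holds because $\operatorname{tr}(4I)=4d$. ∎

**Proof of Lemma 3.** Since $a^2\preceq a$, we have $|(1-1/r)a|_y^2\le(1-1/r)^2r=\chi(r)$.

For the second claim, let $h=\nabla G(y)$. It is a difference of positive semidefinite matrices with norms at most $12\kappa$ and $20(1+\mu)$, so $\|h\|\le20\kappa$. Put
$$c=\frac1{360\kappa},\qquad y'=(I-ch)\,y\,(I-ch),\qquad r'=\langle a,y'\rangle.$$
Then $\|ch\|\le1/2$ and $y'\succeq I/80$. We bound the three terms in the identity
$$G(y')-G(y)=\langle h,y'-y\rangle+\mathbb E\,\psi(r'/r)+\mu\big[\operatorname{tr}(y^{-1}y')-d-\log\det(y^{-1}y')\big].$$

The first term equals $-2c|h|_y^2+c^2\operatorname{tr}(yh^3)$, which is at most $-\frac32c|h|_y^2$.

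For the second, note that $\sqrt r=\|y^{1/2}a^{1/2}\|_F$ and $\sqrt{r'}=\|y^{1/2}(I-ch)a^{1/2}\|_F$. Since $\|a\|\le1$, the triangle inequality gives $|\sqrt{r'}-\sqrt r|\le c|h|_y$. Using $r\ge1/20$ and $r'\ge1/80$,
$$\psi(r'/r)\le\chi(r'/r)=(\sqrt{r'}-\sqrt r)^2\Big(\frac1{\sqrt r}+\frac1{\sqrt{r'}}\Big)^2\le180c^2|h|_y^2.$$

The bracket in the third term equals
$$-2c\operatorname{tr}h+c^2\operatorname{tr}(y^{-1}hyh)-2\operatorname{tr}\log(I-ch).$$
By Lemma 7(d) and $y\succeq I/20$, this is at most $c^2\operatorname{tr}(y^{-1}hyh)+2c^2\operatorname{tr}h^2\le60c^2|h|_y^2$.

Altogether,
$$-\Delta(y)\le G(y')-G(y)\le\big(-\tfrac32c+180\kappa c^2\big)|h|_y^2=-c|h|_y^2.\qquad∎$$

**Proof of Lemma 4.** Define a self-adjoint map on $\mathbb H$ by $\mathcal HV=\mathbb E[\langle a,V\rangle a]+\mu V$. Since $\|a\|_F\le1$, we have $\mu\,\mathrm{Id}\preceq\mathcal H\preceq(1+\mu)\mathrm{Id}$.

*Concentration.* Let $M$ be a fixed self-adjoint map with $M\mathcal HM\preceq\mathrm{Id}/\mu$. Then $M^2\preceq\mathrm{Id}/\mu^2$. Hence the martingale differences
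$$W_i=M\big(\varphi_i(a_i)a_i-\mathbb E_a[\varphi_i(a)a]\big)$$
satisfy $\|W_i\|\le\|W_i\|_F\le40/\mu$. Write $\mathbb E_{i-1}$ for expectation given the past. For every $V\in\mathbb H$,
$$\mathbb E_{i-1}\langle W_i,V\rangle^2\le400\,\mathbb E\langle a,MV\rangle^2\le400\|V\|_F^2/\mu.$$

For any orthonormal basis $E_1,\ldots,E_p$ of $\mathbb H$, we have $\sum_jE_j^2=qI$. Indeed, the sum does not depend on the basis, and the standard basis gives this value. Choose a basis that diagonalizes the conditional covariance of $W_i$. Then
$$\mathbb E_{i-1}W_i^2=\sum_j\mathbb E_{i-1}\big[\langle W_i,E_j\rangle^2\big]E_j^2\preceq\frac{400q}\mu I.$$
Lemma 8 with $s=\alpha N/2$ now gives
$$\Pr\big(\|MZ\|>\alpha/2\big)\le2d\exp\Big(-\frac{\alpha^2\mu N}{8(400q+20\alpha/3)}\Big)\le2d\beta.$$

Apply this to the three maps $\mathcal H^{-1}$, $(\mu\mathcal H)^{-1/2}$ and $(\mu(1+\mu))^{-1/2}\mathrm{Id}$. Set $b=\mathcal H^{-1}Z$. With probability at least $1-6d\beta$,
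$$\|b\|\le\frac\alpha2,\qquad\langle b,\mathcal Hb\rangle=\mu\|(\mu\mathcal H)^{-1/2}Z\|_F^2\le\alpha^2\mu d,\qquad\|Z\|^2\le\frac{\alpha^2\mu(1+\mu)}4\le\mu.$$

*Uniformity in $y$.* Let $\lambda_j$ be the eigenvalues of $y$, and let $b_{jj}$ be the diagonal entries of $b$ in a corresponding eigenbasis. Since $Z=\mathcal Hb$,
$$\langle Z,y-I\rangle=\mathbb E_a\big[\langle a,b\rangle(\langle a,y\rangle-1)\big]+\mu\sum_jb_{jj}(\lambda_j-1).$$
Both $|\langle a,b\rangle|$ and $|b_{jj}|$ are at most $\|b\|\le\alpha/2$. Apply Lemma 7(c) to each product, and use $\sum_jb_{jj}^2\le\|b\|_F^2$. This gives
$$|\langle Z,y-I\rangle|\le\alpha D(y)+\langle b,\mathcal Hb\rangle/\alpha\le\alpha(D(y)+\mu d).\qquad∎$$

The next lemma is the standard EG bound, adapted to clipping.

**Lemma 5.** *Let $B(v,y)=\operatorname{tr}(v\log v-v\log y-v+y)$. If $\eta\|g_t\|\le1$ for all $t$, then every $v\in\mathcal Y$ satisfies*
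$$\sum_t\langle g_t,y_t-v\rangle\le\frac{B(v,I)}\eta+\eta\sum_t|g_t|_{y_t}^2 .$$

*Proof.* Let $z=\exp(\log y_t-\eta g_t)$. The Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ and Lemma 7(d) give
$$B(v,z)-B(v,y_t)=\eta\langle g_t,v\rangle+\operatorname{tr}z-\operatorname{tr}y_t\le\eta\langle g_t,v-y_t\rangle+\eta^2|g_t|^2_{y_t}.$$
In an eigenbasis of $z$, the divergence $B(v,z)$ equals $\sum_j(z_j-v_{jj}\log z_j)$ plus a term that depends only on $v$. Each summand decreases as $z_j$ moves toward $v_{jj}\in[1/20,20d]$. Hence $B(v,y_{t+1})\le B(v,z)$. Sum over $t$ and use $B\ge0$. ∎

**Lemma 6.** *Let $U_1,\ldots,U_N\in[0,20d]$ be adapted. Let $\hat U$ be their average, and let $\bar U$ be the average of their conditional means. With probability at least $1-2\beta$, we have $|\hat U-\bar U|\le\alpha(\bar U+\mu d)$.*

*Proof.* For $s=\pm\alpha/(20d)$, Lemma 7(d) gives
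$$\mathbb E_{i-1}e^{sU_i}\le\exp\big((s+20ds^2)\,\mathbb E_{i-1}U_i\big).$$
Therefore $\exp\big(Ns(\hat U-\bar U)-20dNs^2\bar U\big)$ has expectation at most one. For each sign, Markov's inequality shows that it exceeds $\exp(\alpha^2\mu N/20)$ with probability at most $\beta$. Take logarithms and divide by $N|s|$. ∎

### A.3 Computational Cost

In the vector case, $q=1$ and all operations are coordinatewise or inner products. Each sample costs $O(d)$ operations, counting scalar exponentials, logarithms and square roots as single operations.

In the matrix case, each sample needs at most two inner products and one addition to a running sum, at cost $O(d^2)$. A constant number of matrix products and eigendecompositions is needed once every $q=d$ samples. At the usual cost of $O(d^3)$ each, this adds $O(d^2)$ per sample.

In both cases, the algorithm stores a constant number of elements of $\mathbb H$ and a constant number of scalars.

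## Appendix B. Proof of Theorem 2

Since $\sum_k\delta_k\le\delta$, the bound (5) holds for all epochs with probability at least $1-\delta$. Let $\Lambda_n=\log(d\log(3n)/\delta)$.

Epoch $k$ has at least $2^k$ samples, so only epochs with $k\le1+\log_2n$ begin by time $n$. For these epochs, $\log(20d/\delta_k)\lesssim\Lambda_n$, and the length is $O(q(1/\mu_k+d)\Lambda_n)$.

There are $O(\log d)$ epochs with $\mu_kd>1$. Each has length $O(p\Lambda_n)$ and excess risk at most $\log d$ per round. Together they contribute $O(p\Lambda_n\log^2d)$.

Every other epoch has length $O(q\Lambda_n/\mu_k)$. By (5), its excess risk per round is at most $3\mu_{k-1}d=6\mu_kd$. Each such epoch contributes $O(p\Lambda_n)$, and there are at most $1+\log_2n$ of them. ∎

## Appendix C. Technical Lemmas

**Lemma 7.** *Let $r>0$.*

- *(a) $r\le2\psi(r)+2$ and $\log r\le\psi(r)+1$.*
- *(b) If $r\in[1/20,20d]$, then $\chi(r)\le40\psi(r)$ and $\chi(r)\le20d$.*
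- *(c) If $|s|\le\alpha/2$, then $|s(r-1)|\le\alpha\psi(r)+s^2/\alpha$.*
- *(d) $e^z\le1+z+z^2$ for $|z|\le1$, and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$.*

*Proof.* Part (d) follows from the power series. Both inequalities in (a) are equivalent to $2\log r\le r$.

For (b), first let $r\ge1$. The function $\psi-\chi/2$ vanishes at $1$ and has derivative $(1-1/r)^2/2$, so $\chi\le2\psi$. For $r\le1$, the bound $\psi''\ge1$ gives $\chi(r)\le2\psi(r)/r\le40\psi(r)$. Also, $\chi(r)=r+1/r-2\le\max\{r,1/r\}$.

For (c), put $z=\pm s/\alpha$. Then $\sup_{r>0}\{z(r-1)-\psi(r)\}=-z-\log(1-z)\le z^2$. ∎

**Lemma 8 (Tropp, 2011, Theorem 1.2, applied to both signs).** *Let $W_1,\ldots,W_N$ be Hermitian $d\times d$ martingale differences. Suppose that $\|W_i\|\le R$ and $\|\sum_i\mathbb E_{i-1}W_i^2\|\le\sigma^2$ almost surely. Then, for $s>0$,*
$$\Pr\Big(\Big\|\sum_iW_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2/2}{\sigma^2+Rs/3}\Big).$$
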